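\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathrm{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Sharp Sample Complexity Bounds for\\ Model Predictive Path Integral Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case number of cost evaluations with which optimally tuned Model Predictive Path Integral Control (MPPI) locates a global minimiser in $\R^d$ up to a small error $\epsilon$.
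We use the objective class of Fiedler and Borghi, defined by a strongly convex well and an energy gap, under mild restrictions on its parameters. The sampling noise has the same law in all iterations.
For Gaussian noise the answer is of order $(\epsilon\sqrt{\log(1/\epsilon)})^{-d}$. Two iterations attain this order, and no covariance, temperature or number of iterations improves it.
For the best symmetric log-concave noise it is $(\epsilon\log(1/\epsilon))^{-d}$.
Both results also give the dependence on the initial radius, the condition number and the confidence, up to a factor $C^d$ with an absolute constant $C$.
Heavy tails change the exponent. With Student noise with $\nu$ degrees of freedom and $K$ iterations, the order is $\epsilon^{-d/(1+\theta+\dots+\theta^{K-1})}$, where $\theta=d/(d+\nu)$.
For fixed $K$ and Gaussian or Student noise, no other update rule achieves a better order, even on smooth strongly convex objectives.
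\end{abstract}

\section{Introduction}\label{sec:intro}
Model Predictive Path Integral Control (MPPI) improves a control sequence by perturbing it at random and averaging the perturbed sequences with weights that favour low cost \citep{williams2018}.
Its main expense is the number of cost evaluations.
\citet{fiedler2026} recently bounded this number for non-convex objectives on $\R^d$ with a strongly convex well around the global minimiser and an energy gap outside the well.
To get from distance $r$ to distance $\epsilon$ with Gaussian noise of covariance $\sigma^2I$, their bound asks for a sample size proportional to $e^{r^2/(2\sigma^2)}(\sigma/\epsilon)^d$.
They expect that better results are possible with finer techniques and smaller function classes.

There are several reasons to hope for a large improvement already on their class.
A weighted average can be much more accurate than its best sample.
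Many cheap iterations might replace a few expensive ones.
The covariance, and indeed the whole noise law, can be chosen freely.
We determine how much these options are worth.
For Gaussian noise, and for symmetric log-concave noise in general, they improve the order $\epsilon^{-d}$ by a power of $\log(1/\epsilon)$ and no more, and the whole gain is available after two iterations.
For Student noise, every additional iteration lowers the exponent.
Table~\ref{tab:rates} lists the resulting orders.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Noise & One iteration & $K\ge2$ iterations & Any number of iterations\\
\midrule
Gaussian & $\epsilon^{-d}$ & $(\epsilon\sqrt{\log(1/\epsilon)})^{-d}$ & $(\epsilon\sqrt{\log(1/\epsilon)})^{-d}$\\
Symmetric log-concave & $\epsilon^{-d}$ & $(\epsilon\log(1/\epsilon))^{-d}$ & $(\epsilon\log(1/\epsilon))^{-d}$\\
Student, $\theta=d/(d+\nu)$ & $\epsilon^{-d}$ & $\epsilon^{-d/(1+\theta+\dots+\theta^{K-1})}$ & $\epsilon^{-d\nu/(d+\nu)}$\\
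\bottomrule
\end{tabular}
\caption{Worst-case number of evaluations of optimally tuned MPPI as $\epsilon\to0$, under Assumptions~\ref{ass:objective} and~\ref{ass:parameters}. Each entry is both an upper and a lower bound. The noise law is optimised within its class and then kept fixed during the run.}
\label{tab:rates}
\end{table}

\paragraph{Related Work}
The closest work is \citet{fiedler2026}, whose objective class we adopt.
It builds on the mean-field analysis of \citet{fornasier2026}, and both papers observe that iterating helps at the mean-field level.
Other finite-sample upper bounds are due to \citet{yoon2022} and \citet{lei2026}.
A trade-off between coverage and accuracy is studied for Gaussian smoothing by \citet{yi2026}.

The lower bounds we know concern a single batch of samples.
\citet{joshi2025} show that the error of a one-stage MPPI estimate can grow exponentially with the dimension.
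\citet{pan2026} and \citet{beaudin2026} bound the number of samples needed for one of them to be near-optimal.
The latter work obtains a bound with an exponent proportional to the horizon for Gaussian proposals whose covariance is bounded below. It excludes MPPI, which returns a weighted mean, and leaves that case open.
The distinction matters: for $C^4$ objectives, \citet{dragomir2026} show that a softmin average of $n$ samples has error $\mathcal O(n^{-2/(d+2)})$, whereas the best sample has error of order $n^{-1/d}$.
We are not aware of an earlier lower bound in $\epsilon$ on this class that covers all covariances, temperatures and numbers of iterations.

Heavy-tailed perturbations are an established device in evolutionary computation \citep{yao1999}.
It is also known that search methods which retain their best point can reach polylogarithmic complexity by sampling on all scales \citep{dietzfelbinger2008,golovin2020}.
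Our contribution in this direction is the exact trade-off between the tail index, the number of iterations and the number of samples.
Hiding a perturbation between the queried points is a classical method for lower bounds \citep{nemirovski1983}.
We take the idea of nesting one perturbation per round from \citet{duchi2018}, whose bounds for batched convex optimisation with noisy oracles also have exponents that converge geometrically in the number of rounds.

\paragraph{Contributions}
All lower bounds for the objective class are worst-case statements under Assumptions~\ref{ass:objective} and~\ref{ass:parameters}.
\emph{First}, for a given Gaussian covariance that is small relative to $r$, we show that the radius and the accuracy contribute additively to the sample size, and that both contributions are necessary.
\emph{Second}, for small $\epsilon$ we determine the complexity of optimally tuned MPPI with Gaussian and with symmetric log-concave noise, up to a factor $C^d$.
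\emph{Third}, we find its exact order in $\epsilon$ for Student noise and every number of iterations.
\emph{Fourth}, we extend the Gaussian and Student lower bounds to all update rules when the number of iterations is fixed, and to all cost-based weightings when $d\ge3$.

\paragraph{Outline}
Section~\ref{sec:setting} defines the sample complexity.
Section~\ref{sec:light} treats light-tailed noise, and Section~\ref{sec:heavy} treats heavy-tailed noise and other update rules.
Section~\ref{sec:control} draws a consequence for LQR costs, and Section~\ref{sec:conclusion} discusses limitations.
All proofs are in the supplementary material.

\section{MPPI and Its Sample Complexity}\label{sec:setting}
Fix a dimension $d\ge1$ and numbers $m,M,R,\Delta,r>0$.
We write $\|\cdot\|$ for the Euclidean norm and $\ball_t(x)$ for the closed ball of radius $t$ around $x$.
Let $\cF$ be the set of all objectives with the following properties, which are those used by \citet{fiedler2026} for their explicit bounds.

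\begin{assumption}[Objective class]\label{ass:objective}
The objective $f:\R^d\to\R$ is continuous, has a global minimiser $x_*$ with value $f_*$, and satisfies:
\begin{enumerate}
\item[(SF1)] $f-\frac m2\|\cdot-x_*\|^2$ is convex on the well $\ball_R(x_*)$;
\item[(SF2)] $f\ge f_*+\Delta$ outside the well;
\item[(SF3)] $f\le f_*+\frac M2\|\cdot-x_*\|^2$ on the well.
\end{enumerate}
\end{assumption}

\begin{assumption}[Parameters]\label{ass:parameters}
We have $\kappa:=M/m\ge3$, $\Delta\le mR^2/2$ and $r\ge4R$.
\end{assumption}
Assumption~\ref{ass:parameters} is in force throughout.
Its first condition leaves room for wells that are not exactly quadratic.
The second ensures that $\cF$ contains every smooth function with $mI\preceq\nabla^2f\preceq MI$.
The third allows initial points that lie some distance outside the well.
We put $s:=\sqrt{2\Delta/M}\le R/\sqrt\kappa$ and consider accuracies $\epsilon\in(0,s]$ and failure probabilities $\delta\in(0,\frac14]$.

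A \emph{tuning} consists of a probability density $q$ on $\R^d$, an inverse temperature $\alpha>0$, a number of iterations $K$ and batch sizes $N_0,\dots,N_{K-1}\ge2$.
(With a single sample the update would ignore $f$.)
Given $\hat x_0$ and independent noise vectors $W_{k,i}$ with density $q$, MPPI computes
\begin{equation}\label{eq:mppi}
X_{k,i}=\hat x_k+W_{k,i},\qquad
\hat x_{k+1}=\frac{\sum_{i=1}^{N_k}e^{-\alpha f(X_{k,i})}X_{k,i}}{\sum_{i=1}^{N_k}e^{-\alpha f(X_{k,i})}} .
\end{equation}
The \emph{budget} of the tuning is $n=\sum_kN_k$. We call the tuning \emph{accurate} if
\begin{equation}\label{eq:accurate}
\Pb\big(\|\hat x_K-x_*\|\le\epsilon\big)\ge1-\delta\qquad\text{for all }f\in\cF\text{ and }\hat x_0\in\ball_r(x_*).
\end{equation}
A tuning may depend on $d,m,M,R,\Delta,r,\epsilon$ and $\delta$, but not on $f$.

For a class $\mathcal Q$ of densities, let $n_K(\mathcal Q)$ be the least budget of an accurate tuning with $q\in\mathcal Q$ and at most $K$ iterations. Let $n_\infty(\mathcal Q):=\inf_Kn_K(\mathcal Q)$.
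We study three classes:
\begin{itemize}
\item $\cG$, the centred Gaussian densities with an arbitrary covariance $\Sigma\succ0$;
\item $\cL\supset\cG$, all even log-concave densities;
\item $\cS_\nu$ for $\nu>0$, the densities of $\Sigma^{1/2}Z$ with arbitrary $\Sigma\succ0$, where $Z$ has the Student density proportional to $(1+\|z\|^2/\nu)^{-(d+\nu)/2}$.
\end{itemize}
Whenever a matrix $\Sigma$ is given, $\sigma^2$ denotes its smallest eigenvalue.

All our upper bounds hold for every inverse temperature with
\begin{equation}\label{eq:alpha}
\alpha\ge\frac{16}{m\epsilon^2}\log\frac{2n(r+t_q)}{\epsilon},
\end{equation}
where $t_q$ is any number with $\Pb(\|W\|>t_q)\le\delta/(2n)$ for $W\sim q$.
For the tunings constructed below, this threshold is $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ as $\epsilon\to0$.
All our lower bounds hold for every $\alpha>0$.

\section{Gaussian and Log-Concave Sampling}\label{sec:light}
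For Gaussian noise and small $\epsilon$, \citet{fiedler2026} prove \eqref{eq:accurate} with $\alpha$ of order $d/(m\epsilon^2)$, with $K\ge\log_2(2r/\epsilon)$ iterations, and with a constant batch size
\begin{equation}\label{eq:FB}
N\ge\frac{12K}{\delta}\big(1+\alpha M\|\Sigma\|\big)^{d/2}\exp\Big(\frac{r^2}{2\sigma^2}\Big).
\end{equation}
We first keep $\Sigma$ fixed and ask which parts of \eqref{eq:FB} are needed.
Let $\omega_d$ be the volume of the unit ball, and set
\[
V(h):=\omega_d\,\kappa^{-(d-1)/2}h^d,\qquad D(h):=\frac{\det(2\pi\Sigma)^{1/2}}{V(h)} .
\]
Thus $V(h)$ is the volume of an ellipsoid with one semi-axis $h$ and all others $h/\sqrt\kappa$.

\begin{theorem}[Given covariance]\label{thm:fixed}
Let the noise be Gaussian with covariance $\Sigma$, and let $\epsilon\le b:=\min\{s,\sigma\}$.
\begin{enumerate}
\item[(i)] Let $K\ge2$, let $\alpha$ satisfy \eqref{eq:alpha}, and let all batch sizes be at least
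\[
\log\frac{2K}\delta\,\Big[D(b/8)\exp\Big(\frac12\Big(\frac r\sigma+1\Big)^2\Big)+8D(\epsilon/8)\Big].
\]
Then for all $f\in\cF$ and $\hat x_0\in\ball_r(x_*)$, with probability at least $1-\delta$ we have $\|\hat x_k-x_*\|\le\epsilon$ for all $k=2,\dots,K$.
\item[(ii)] If $\sigma\le r/8$, then every accurate tuning with this noise satisfies
\[
n\ge\frac18\log\frac1\delta\,\Big[\exp\Big(\frac12\Big(\frac{r-2R}\sigma-4\Big)^2\Big)+D(C_0\epsilon)\Big],
\]
where $C_0$ is an absolute constant.
\end{enumerate}
\end{theorem}
Hence the product in \eqref{eq:FB} can be replaced by a sum, and $K/\delta$ by its logarithm.
On the other hand, the power $\epsilon^{-d}$ is necessary, and so is the exponent $r^2/(2\sigma^2)$ to leading order as $r\to\infty$.

The two terms pull $\sigma$ in opposite directions, so we now optimise the noise as well. Put
\[
\Lambda:=\log\frac r\epsilon,\qquad \Phi:=\kappa^{(d-1)/2}\Big(\frac r\epsilon\Big)^d\log\frac1\delta .
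\]

\begin{theorem}[Optimal light-tailed noise]\label{thm:light}
There are absolute constants $c_0,C>0$ such that, for $\epsilon\le c_0s^2/r$ and every $K\in\{2,3,\dots\}\cup\{\infty\}$, each of the ratios
\[
\frac{n_1(\cG)}{\Phi},\qquad\frac{n_1(\cL)}{\Phi},\qquad
\frac{n_K(\cG)}{\Phi\,\Lambda^{-d/2}},\qquad\frac{n_K(\cL)}{\Phi\,\Lambda^{-d}}
\]
lies between $C^{-d}$ and $C^d$.
\end{theorem}
The range of $\epsilon$ depends neither on $d$ nor on $\delta$.
The upper bounds for $K\ge2$ use two equal batches. The noise is Gaussian with $\Sigma=\frac{4r^2}{d\Lambda}I$ in the first case, and has density proportional to $e^{-d\Lambda\|z\|/(4r)}$ in the second.

For comparison, minimising \eqref{eq:FB} over $\Sigma$ gives $\frac K\delta(\sqrt\kappa\,r/\epsilon)^d$ samples per iteration, up to a factor $C^d$.
Theorem~\ref{thm:light} saves a factor $\sqrt\kappa\,\Lambda^{d/2}$, replaces $1/\delta$ by $\log(1/\delta)$, and reduces the number of iterations to two.
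Beyond a factor $C^d$, nothing more can be saved with Gaussian noise.

The logarithms have a simple explanation in fixed dimension.
The most distant of $n$ Gaussian samples lies about $\sigma\sqrt{\log n}$ from the centre, while near the centre the samples are about $\sigma n^{-1/d}$ apart.
The first iteration uses the outer samples to reach the well, and the second uses the inner ones to resolve the minimiser.
This works when $r/\epsilon\approx n^{1/d}\sqrt{\log n}$.
The lower bound shows that, in the worst case, averaging does not improve the resolution and many short steps do not improve the reach.

\section{Heavy-Tailed Sampling and Other Update Rules}\label{sec:heavy}
Polynomial tails place samples at all distances between $\sigma$ and $r$, and further iterations can use them.
We write $\asymp$ for equality up to positive factors that do not depend on $\epsilon$.

\begin{theorem}[Student noise]\label{thm:heavy}
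Let $\nu>0$, $\theta:=d/(d+\nu)$ and $\gamma_K:=\sum_{j=0}^{K-1}\theta^j$.
For every fixed $K\ge1$, as $\epsilon\to0$,
\[
n_K(\cS_\nu)\asymp\epsilon^{-d/\gamma_K},\qquad\text{and}\qquad n_\infty(\cS_\nu)\asymp\epsilon^{-d\nu/(d+\nu)} .
\]
\end{theorem}
For Cauchy noise ($\nu=1$), the second iteration lowers the exponent from $d$ to $d(d+1)/(2d+1)$.
With unrestricted iterations it drops to $d/(d+1)$, which is below one in every dimension.
No adaptation of the noise or the temperature is involved.
The upper bound for finite $K$ uses equal batches, whereas the one for $n_\infty$ uses unequal batches.

It is natural to ask whether the exponential weights in \eqref{eq:mppi} waste information.
By a \emph{sampling scheme} we mean any method that evaluates $f$ on batches $\hat x_k+W_{k,i}$ with a fixed noise density $q$.
Its centres $\hat x_k$, batch sizes, stopping rule and output may be arbitrary measurable functions of the samples and costs seen so far.
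Its budget $n$ is a deterministic bound on the number of samples, and accuracy is defined as in \eqref{eq:accurate}.

We call a scheme \emph{cost-weighted} if it starts at the given initial point, returns its last iterate, and updates by
\[
\hat x_{k+1}=\hat x_k+\sum_iw_{k,i}W_{k,i},
\]
where the real weights $w_{k,i}$, the batch sizes and the stopping rule depend only on the costs seen so far.
This includes MPPI with step sizes or with a temperature adapted to the costs, rank-based weights, and the cross-entropy method with a frozen covariance.

\begin{theorem}[Other update rules]\label{thm:schemes}
Let $\mathcal Q=\cG$ or $\mathcal Q=\cS_\nu$.
\begin{enumerate}
\item[(i)] Fix $K\ge1$. There is $c>0$, independent of $\epsilon$, such that for small $\epsilon$ every accurate sampling scheme with $q\in\mathcal Q$ and at most $K$ iterations has budget at least $c\,n_K(\mathcal Q)$.
This remains true if accuracy is required only for $C^\infty$ objectives with $mI\preceq\nabla^2f\preceq3mI$ on $\R^d$.
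\item[(ii)] If $d\ge3$, then the lower bounds for $n_\infty(\mathcal Q)$ in Theorems~\ref{thm:light} and~\ref{thm:heavy} hold for the budget of every accurate cost-weighted scheme with $q\in\mathcal Q$.
\end{enumerate}
\end{theorem}
By (i), for a fixed number of iterations, fitting a model or estimating gradients from the samples does not improve on the worst-case order of plain MPPI.
The proof of (ii) uses only three objectives, none of which depends on the scheme. Two are strongly convex and the third is a truncated quadratic.

\section{Applications to Optimal Control}\label{sec:control}
Consider a finite-horizon LQR problem with a positive definite stage cost.
As a function of the stacked control sequence $x\in\R^d$, its cost is
\[
J(x)=J_*+(x-x_*)^\top H(x-x_*),\qquad H\succ0,
\]
where $d$ is the horizon times the number of inputs.
For this objective \citet{fiedler2026} obtain a sample size of order $\epsilon^{-d}$, and they note that a tailored analysis is possible.
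Our lower bounds do not apply to the single function $J$.
They do apply to any guarantee that tolerates a small perturbation of it.

\begin{corollary}[Perturbed LQR costs]\label{cor:lqr}
For every $\epsilon>0$ there are $C^\infty$ objectives $J_+$ and $J_-$ that equal $J$ outside $\ball_{C_0\epsilon}(x_*)$, satisfy $H\preceq\nabla^2J_\pm\preceq3H$, and have the following property.
Suppose that a sampling scheme with Gaussian noise of covariance $\Sigma$, started at a common initial point, finds the minimiser of each of them up to error $\epsilon$ with probability at least $\frac34$. Then
\[
n\ge\frac12\det\Big(\frac{\Sigma H}{\lambda_{\min}(H)}\Big)^{1/2}\Big(\frac{d}{e\,C_0^2\epsilon^2}\Big)^{d/2}.
\]
\end{corollary}
For a given covariance, an exponent that grows linearly with the horizon is therefore unavoidable in such a guarantee, even with a warm start at $x_*$.

\section{Conclusion}\label{sec:conclusion}
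On objectives with a strongly convex well and an energy gap, we obtained matching bounds for the sample complexity of MPPI.
With Gaussian or symmetric log-concave noise the exponent $d$ in the bound of \citet{fiedler2026} cannot be lowered, and we identified the logarithmic gain that remains.
With Student noise the same iteration reaches an exponent below $\nu$.

These are worst-case results.
The hard objectives depend on $\epsilon$ and have no uniform bound on their third derivatives, so there is no conflict with the faster rate of \citet{dragomir2026}.
The objective in Lemma~\ref{lem:ramp} also depends on the tuning and can be very steep. Theorem~\ref{thm:schemes}(ii) avoids it for Gaussian and Student noise when $d\ge3$.
The lower bounds for $n_\infty$ use that the domain is unconstrained, and none of our lower bounds covers methods that change the covariance during the run.
Finally, we have not tracked the dimension in the constants of Theorem~\ref{thm:heavy}, so a small exponent does not mean a cost that is polynomial in $d$.
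The corresponding questions for smoother classes and for receding-horizon operation remain open.

\subsection*{Generative AI Use}
This paper, including its proofs, was written by the AI model Claude.

\begin{thebibliography}{99}\small
\bibitem[Beaudin et al.(2026)]{beaudin2026} A.~Beaudin, Y.~Sonmez, H.~Krasowski and M.~Arcak. Reducing the sample complexity of sampling-based control via horizon splitting. arXiv:2612.09522, 2026.
\bibitem[Dietzfelbinger et al.(2008)]{dietzfelbinger2008} M.~Dietzfelbinger, J.~E.~Rowe, I.~Wegener and P.~Woelfel. Tight bounds for blind search on the integers. In \emph{STACS}, pages 241--252, 2008.
\bibitem[Dragomir et al.(2026)]{dragomir2026} R.-A.~Dragomir, F.~Portier and V.~Priser. Importance sampling optimization with Laplace principle. arXiv:2604.02882, 2026.
\bibitem[Duchi et al.(2018)]{duchi2018} J.~Duchi, F.~Ruan and C.~Yun. Minimax bounds on stochastic batched convex optimization. In \emph{COLT}, 2018.
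\bibitem[Esary et al.(1967)]{esary1967} J.~D.~Esary, F.~Proschan and D.~W.~Walkup. Association of random variables, with applications. \emph{Ann. Math. Statist.}, 38:1466--1474, 1967.
\bibitem[Fiedler and Borghi(2026)]{fiedler2026} C.~Fiedler and G.~Borghi. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406, 2026.
\bibitem[Fornasier et al.(2026)]{fornasier2026} M.~Fornasier, H.~Huang, J.~Klemenc and G.~Malaspina. From consensus-based optimization to evolution strategies: Proof of global convergence. arXiv:2602.11677, 2026.
\bibitem[Golovin et al.(2020)]{golovin2020} D.~Golovin, J.~Karro, G.~Kochanski, C.~Lee, X.~Song and Q.~Zhang. Gradientless descent: High-dimensional zeroth-order optimization. In \emph{ICLR}, 2020.
\bibitem[Joshi et al.(2025)]{joshi2025} A.~A.~Joshi, A.~Taghvaei and P.~G.~Mehta. Error analysis of sampling algorithms for approximating stochastic optimal control. arXiv:2504.02198, 2025.
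\bibitem[Kingman(1962)]{kingman1962} J.~F.~C.~Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49:315--324, 1962.
\bibitem[Lei et al.(2026)]{lei2026} C.~Lei, D.~Ne\v{s}i\'c and Y.~Pu. Finite sample guarantees of MPPI: suboptimality, sample complexity and closed-loop guarantees. arXiv:2611.22142, 2026.
\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983} A.~S.~Nemirovski and D.~B.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Pan et al.(2026)]{pan2026} C.~Pan, Z.~Yi, J.~Zhang, Z.~Manchester, G.~Qu and G.~Shi. Hybrid feedback sampling for sample-efficient model predictive control. arXiv:2608.19443, 2026.
\bibitem[Pr\'ekopa(1973)]{prekopa1973} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
\bibitem[Williams et al.(2018)]{williams2018} G.~Williams, P.~Drews, B.~Goldfain, J.~M.~Rehg and E.~A.~Theodorou. Information-theoretic model predictive control: Theory and applications to autonomous driving. \emph{IEEE Trans. Robot.}, 34(6):1603--1622, 2018.
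\bibitem[Yao et al.(1999)]{yao1999} X.~Yao, Y.~Liu and G.~Lin. Evolutionary programming made faster. \emph{IEEE Trans. Evol. Comput.}, 3(2):82--102, 1999.
\bibitem[Yi et al.(2026)]{yi2026} Z.~Yi, C.~Pan, G.~Shi and G.~Qu. Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520, 2026.
\bibitem[Yoon et al.(2022)]{yoon2022} H.-J.~Yoon, C.~Tao, H.~Kim, N.~Hovakimyan and P.~Voulgaris. Sampling complexity of path integral methods for trajectory optimization. In \emph{American Control Conference}, pages 3482--3487, 2022.
\end{thebibliography}

\appendix
\section{Supplementary Material}

\paragraph{Notation}
We abbreviate $\ball_t:=\ball_t(0)$ and $\underline q(t):=\inf_{\|z\|\le t}q(z)$, and $W$ denotes a vector with density $q$.
We use the standard estimates $\omega_d\le2\omega_{d-1}$, with $\omega_0=1$, and $\omega_d\le(2\pi e/d)^{d/2}$.

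Gaussian and Student noise have the form $W=\Sigma^{1/2}Z$, where $Z$ has density $p(\|z\|)$ for a positive decreasing function $p$.
In the Student case, $p(t)$ lies between two constant multiples of $\max\{1,t\}^{-d/\theta}$.
For such noise, $u$ denotes a unit eigenvector of $\Sigma$ for the eigenvalue $\sigma^2$. Then
\begin{equation}\label{eq:whiten}
\langle W,u\rangle=\sigma\langle Z,u\rangle,\qquad\det\Sigma^{1/2}\ge\sigma^d,\qquad
|\langle y,u\rangle|\le\sigma\|\Sigma^{-1/2}y\|\le\|y\| .
\end{equation}
Several lemmas conclude with an inequality of the form
\begin{equation}\label{eq:miss}
(1-P)^n\le2\delta
\end{equation}
for some $P\in[0,1]$. Since $\delta\le\frac14$, Bernoulli's inequality and the bound $1-t\ge e^{-2t}$ on $[0,\frac12]$ show that \eqref{eq:miss} implies
\begin{equation}\label{eq:missConsequence}
nP\ge\frac12,\qquad\text{and}\qquad n\ge\frac{\log(1/\delta)}{4\bar P}\quad\text{whenever }P\le\bar P\le\frac12 .
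\end{equation}

\subsection{Progress along Prescribed Radii}
Our upper bounds do not compare MPPI with its mean-field limit.
They only use that at low temperature one good sample suppresses all distant ones.

\begin{lemma}\label{lem:upper}
Let $r=b_0\ge b_1\ge\dots\ge b_K=\epsilon$ with $b_1\le s$, and let $\alpha$ satisfy \eqref{eq:alpha}.
Put $P_k:=V(b_{k+1}/8)\,\underline q(b_k+b_{k+1})$. Then for all $f\in\cF$ and $\hat x_0\in\ball_r(x_*)$,
\[
\Pb\big(\|\hat x_k-x_*\|>b_k\text{ for some }k\le K\big)\le\frac\delta2+\sum_{k=0}^{K-1}e^{-N_kP_k}.
\]
\end{lemma}
\begin{proof}
We may take $x_*=0$ and $f_*=0$. Strong convexity gives $f(y)\ge\frac m2\|y\|^2$ on $\ball_R$.
Fix $k<K$, and let $h:=b_{k+1}/2$ and $\ell:=\min_{\|y\|=h}f(y)$.
Since $h\le s\le R$, we have $\frac m2h^2\le\ell\le\frac M2h^2\le\Delta$.
Moreover, $f\ge\ell$ outside $\ball_h$. This follows from convexity along rays in the well, and from (SF2) elsewhere.

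The convex set $A:=\{y\in\ball_h:f(y)\le\ell\}$ contains a point $z$ of norm $h$. By (SF3) it also contains $\ball_{h/\sqrt\kappa}$.
It therefore contains the cone with apex $z$ and base $\ball_{h/\sqrt\kappa}\cap z^\perp$, so
\[
\vol(A)\ge\frac{\omega_{d-1}}d\,\kappa^{-(d-1)/2}h^d\ge\frac{V(h)}{2d}\ge V(h/2).
\]
The set $G:=\frac12A\subset\ball_{b_{k+1}}$ thus has volume at least $V(b_{k+1}/8)$, and $f\le\ell/2$ on $G$ by convexity.
Given $\hat x_k\in\ball_{b_k}$, the probability that no sample of iteration $k$ lies in $G$ is at most $e^{-N_kP_k}$.

With probability at least $1-\delta/2$, all $n$ noise vectors have norm at most $t_q$.
Suppose that this is the case, that $\hat x_k\in\ball_{b_k}$, and that some $X_{k,i}$ lies in $G$.
Then each sample outside $\ball_h$ has norm at most $r+t_q$ and normalised weight at most $e^{-\alpha\ell/2}\le e^{-\alpha m\epsilon^2/16}$. By \eqref{eq:alpha},
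\[
\|\hat x_{k+1}\|\le h+n(r+t_q)e^{-\alpha m\epsilon^2/16}\le h+\frac\epsilon2\le b_{k+1}.
\]
A union bound over the first iteration that fails completes the proof.
\end{proof}

\subsection{Limits on the Resolution}
We now construct objectives whose minimiser can be moved without changing the function outside a small set.

\begin{lemma}[Nested perturbations]\label{lem:nested}
There is an absolute constant $\mu\in(0,\frac14]$ with the following property.
Let $h_0,\dots,h_K>0$ satisfy $h_{j+1}\le h_j/4$, let $v_j\in\ball_{\mu h_j}$, and put $y_0:=0$ and $y_{j+1}:=y_j+v_j$.
Then there are $C^\infty$ functions $F_0=\frac12\|\cdot\|^2,F_1,\dots,F_{K+1}$ such that:
\begin{enumerate}
\item[(i)] $\frac12I\preceq\nabla^2F_j\preceq\frac32I$, and $F_j$ has the minimiser $y_j\in\ball_{h_0}$;
\item[(ii)] for given radii, $F_j$ depends only on $v_0,\dots,v_{j-1}$;
\item[(iii)] the balls $\ball_{h_j}(y_j)$ are nested, and $F_i=F_j$ outside $\ball_{h_j}(y_j)$ for $i\ge j$.
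\end{enumerate}
\end{lemma}
\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[1,\infty)$. Set
\[
F_{j+1}(y):=F_j(y)-\langle v_j,y-y_j\rangle\,\chi\big(\|y-y_j\|/h_j\big).
\]
The Hessian of the subtracted term vanishes unless $h_j/2\le\|y-y_j\|\le h_j$.
Its norm is at most $(4\|\chi'\|_\infty+\|\chi''\|_\infty)\|v_j\|/h_j$, which is at most $\frac12$ for a suitable absolute $\mu$.

Suppose that $F_j$ equals $\frac12\|y-y_j\|^2$ plus a constant on $\ball_{h_j}(y_j)$, as is true for $j=0$.
Then $F_{j+1}$ satisfies the Hessian bounds on this ball, and it equals $F_j$ outside.
On $\ball_{h_j/2}(y_j)$ it equals $\frac12\|y-y_{j+1}\|^2$ plus a constant.
That ball contains $\ball_{h_j/4}(y_{j+1})$, so all claims follow by induction.
\end{proof}

From now on $C_0:=4/\mu$.

\begin{lemma}[One hidden perturbation]\label{lem:resolution}
\leavevmode
\begin{enumerate}
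\item[(i)] Let two objectives agree outside a Borel set $E$ and have minimisers more than $2\epsilon$ apart.
Suppose that a sampling scheme, from a common initial point, has error at most $\epsilon$ with probability at least $1-\delta$ on each.
If every sample lies in $E$ with conditional probability at most $P$ given the earlier samples, then \eqref{eq:miss} holds.
\item[(ii)] Every accurate sampling scheme satisfies \eqref{eq:miss} with $P=\min\{1,\|q\|_\infty V(C_0\epsilon)\}$.
\item[(iii)] Every accurate tuning with one iteration satisfies \eqref{eq:miss} with $P=\min\{1,\kappa^{-(d-1)/2}(2C_0\epsilon/r)^d\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Ad (i).} Run the scheme on both objectives with the same noise.
With probability at least $(1-P)^n$, no sample of the first run lies in $E$.
The two runs then coincide, and their common output has error greater than $\epsilon$ for at least one objective.

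\emph{Ad (ii).} Let $F^\pm$ be the function $F_1$ of Lemma~\ref{lem:nested} for $h_0=2\epsilon/\mu$ and $v_0=\pm2\epsilon e_1$.
Let $A:=\operatorname{diag}(1,\sqrt{\kappa/3},\dots,\sqrt{\kappa/3})$ and $f_\pm(x):=2mF^\pm(Ax)$.
Then $mI\preceq\nabla^2f_\pm\preceq MI$, so $f_\pm\in\cF$. The minimisers are $\pm2\epsilon e_1\in\ball_{r/2}$.
The two functions agree outside $E:=A^{-1}\ball_{h_0}$, and
\[
\vol(E)=3^{(d-1)/2}V(h_0)\le V(C_0\epsilon).
\]
Now apply (i) with the initial point $0$.

\emph{Ad (iii).} By Fubini's theorem, $\int_{\ball_{r/2}}\Pb(W\in z+E)\,dz\le\vol(E)$.
Hence some $z\in\ball_{r/2}$ satisfies $\Pb(W\in z+E)\le V(C_0\epsilon)/\vol(\ball_{r/2})$.
Apply (i) with the initial point $0$ to $f_\pm(\cdot-z)$, whose minimisers lie in $\ball_r$.
\end{proof}

The next lemma hides one perturbation per iteration.
A scheme that has not yet seen a perturbation is unlikely to centre its batch close to the next one.
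The relevant sampling density is therefore the density at the scale of the current uncertainty, which can be much smaller than $\|q\|_\infty$.

\begin{lemma}[One perturbation per iteration]\label{lem:rounds}
Consider a sampling scheme with Gaussian or Student noise, budget $n$ and at most $K$ iterations.
Suppose that it is accurate on all $C^\infty$ objectives with $mI\preceq\nabla^2f\preceq3mI$.
Then there are $z_0,\dots,z_K>0$ with
\begin{equation}\label{eq:recursion}
z_{k+1}\ge c\min\big\{z_k,\ (n\,p(z_k))^{-1/d}\big\}\quad(k<K),\qquad\frac{z_K}{z_0}\le\frac{2\epsilon}{\mu r},
\end{equation}
where $c>0$ depends only on $d$ and $K$.
\end{lemma}
\begin{proof}
Since a scheme may ignore samples, we may assume that it performs exactly $K$ iterations with $n$ samples each. Write $\hat x_K$ for its output.
Let $\eta:=\min\{\frac14,\mu\omega_d/(32K\omega_{d-1})\}$, and define
\[
h_0:=r,\qquad z_k:=\frac{\eta h_k}\sigma,\qquad
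h_{k+1}:=\min\Big\{\eta h_k,\ \sigma\big(8Kn\,\omega_d\,p(z_k)\big)^{-1/d}\Big\}.
\]
The first part of \eqref{eq:recursion} holds by construction. It remains to show that $h_K\le2\epsilon/\mu$.

\emph{Step 1: A random objective.}
Draw $v_0,\dots,v_K$ independently of each other and of the noise, with $v_k$ uniform on $\ball_{\mu h_k}$.
Run the scheme from the initial point $0$ on $f=2mF_{K+1}$, whose minimiser is $y_{K+1}\in\ball_r$.
Let $G_k$ be the event that no sample of the iterations $0,\dots,k-1$ lies in $\ball_{h_k}(y_k)$. The event $G_0$ is certain.

Let $x_k'$ be the point $\hat x_k$ that the scheme produces with the same noise on the objective $2mF_k$.
By Lemma~\ref{lem:nested}(iii), $\hat x_k=x_k'$ on $G_k$.
By Lemma~\ref{lem:nested}(ii), the pair $(x_k',y_k)$ is a function of $v_0,\dots,v_{k-1}$ and the noise of the earlier iterations.
Hence this pair, the vector $v_k$ and the noise of iteration $k$ are independent.

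\emph{Step 2: The next ball is missed.}
Let $k<K$. The density of $\langle v_k,u\rangle$ is at most $\omega_{d-1}/(\omega_d\mu h_k)$. Since $y_{k+1}=y_k+v_k$,
\[
\Pb\big(|\langle y_{k+1}-x_k',u\rangle|\le2\eta h_k\big)\le\frac{4\eta\,\omega_{d-1}}{\mu\,\omega_d}\le\frac1{8K}.
\]
Outside this event, every $y\in\ball_{h_{k+1}}(y_{k+1})$ satisfies $|\langle y-x_k',u\rangle|\ge\eta h_k$.
By \eqref{eq:whiten}, we then have $q(y-x_k')\le\sigma^{-d}p(z_k)$.
The conditional probability that one of the $n$ points $x_k'+W_{k,i}$ lies in this ball is thus at most
\[
n\,\omega_dh_{k+1}^d\sigma^{-d}p(z_k)\le\frac1{8K}.
\]
As the balls are nested, $\Pb(G_k\setminus G_{k+1})\le1/(4K)$. Summing over $k$ gives $\Pb(G_K)\ge\frac34$.

\emph{Step 3: The output.}
By independence, $\Pb(\|x_K'-y_{K+1}\|\le\epsilon)\le(\epsilon/(\mu h_K))^d$.
Averaging the accuracy requirement over $v_0,\dots,v_K$ therefore gives $\frac34\le\frac14+(\epsilon/(\mu h_K))^d$. Hence $h_K\le2\epsilon/\mu$.
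\end{proof}

\subsection{Limits on the Reach}
Lemma~\ref{lem:resolution}(ii) says little when the noise is very concentrated, and Lemma~\ref{lem:rounds} deteriorates as $K$ grows.
We now show that concentrated noise can miss the well altogether, however the budget is split into iterations.

Let $q$ be even, let $u$ be a unit vector, and put $\xi:=\langle W,u\rangle$.
Let $S_k$ be a random walk with $S_0=0$ whose steps are distributed as $Y:=\max\{\xi,\xi'\}$, where $\xi'$ is an independent copy of $\xi$.
We call $a\ge0$ \emph{admissible} if $\Pb(\inf_kS_k\ge-a)\ge\frac12$.

\begin{lemma}[A slope leading away from the well]\label{lem:ramp}
If $a$ is admissible, then every accurate tuning with noise density $q$ satisfies \eqref{eq:miss} with $P=\Pb(\xi\ge r-2R-a)$.
\end{lemma}
\begin{proof}
Write $\xi_{k,i}:=\langle W_{k,i},u\rangle$. Fix $\eta>0$ and let $g:=n/(\alpha\eta)$.
Choose $L$ so large that the event $A_0:=\{r+\sum_{k,i}|\xi_{k,i}|\le L\}$ has probability at least $1-\eta$.
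With $\varphi(y):=\min\{1,(\langle y,u\rangle/R-1)_+\}$, define
\[
f(y):=(1-\varphi(y))\,\frac m2\|y\|^2+\varphi(y)\big(\Delta+g\,(L-\langle y,u\rangle)_+\big).
\]
This function is continuous, equals $\frac m2\|y\|^2$ on $\ball_R$, and is at least $\Delta$ elsewhere. So $f\in\cF$ with $x_*=0$.
We start at $\hat x_0=ru$ and write $t_k:=\langle\hat x_k,u\rangle$.

Suppose that all samples of iteration $k$ lie in the slab $U:=\{y:2R\le\langle y,u\rangle\le L\}$.
Their normalised weights $w_i$ are then proportional to $e^{\alpha g\xi_{k,i}}$, so $\log w_i\le\alpha g(\xi_{k,i}-\max_j\xi_{k,j})$.
Together with $\sum_iw_i\log w_i\ge-\log N_k$, this gives
\begin{equation}\label{eq:drift}
t_{k+1}-t_k=\sum_iw_i\xi_{k,i}\ge\max\{\xi_{k,1},\xi_{k,2}\}-\frac{\log N_k}{\alpha g}.
\end{equation}
The subtracted terms sum to at most $\eta$ over the whole run.

Realise the random walk as $S_k=\sum_{j<k}\max\{\xi_{j,1},\xi_{j,2}\}$, and consider
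\[
A_1:=\Big\{\min_{k\le K}S_k\ge-a\Big\},\qquad A_2:=\big\{\xi_{k,i}\ge-(r-2R-a-\eta)\text{ for all }k,i\big\}.
\]
On $A_0\cap A_1\cap A_2$, all samples lie in $U$.
Indeed, if this holds before iteration $k$, then \eqref{eq:drift} and $A_1$ give
\[
r-a-\eta\le t_k\le r+\sum_{j<k}\sum_i|\xi_{j,i}| .
\]
By $A_2$ and $A_0$, it then holds in iteration $k$ as well.
Consequently $\hat x_K\in U$, and $\|\hat x_K\|\ge2R>\epsilon$.

Both $A_1$ and $A_2$ are increasing events of the independent real variables $\xi_{k,i}$.
Such events are positively correlated by Harris's inequality, see \citet{esary1967}.
Using the symmetry of $\xi$, we obtain
\[
\delta\ge\Pb(A_1)\Pb(A_2)-\eta\ge\tfrac12\big(1-\Pb(\xi>r-2R-a-\eta)\big)^n-\eta .
\]
Let $\eta\downarrow0$.
\end{proof}

\begin{lemma}[Admissible constants]\label{lem:admissible}
\leavevmode
\begin{enumerate}
\item[(i)] If $q\in\cL$, then every $a\ge4\E|\xi|$ is admissible.
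\item[(ii)] If $q\in\cS_\nu$ and $u$ is as in \eqref{eq:whiten}, then $a=a_\nu\sigma$ is admissible for some $a_\nu>0$ that depends only on $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Ad (i).} Marginals of log-concave functions are log-concave \citep{prekopa1973}.
Hence $T(t):=\Pb(|\xi|>t)=2\Pb(\xi>t)$ is log-concave on $[0,\infty)$ with $T(0)=1$, and so $T(t+t')\le T(t)T(t')$.
Integrating over $t,t'\ge0$ yields $\E\xi^2\le2(\E|\xi|)^2<\infty$.
By symmetry and Jensen's inequality, $\E Y^2=\E\xi^2$ and $\E Y=\frac12\E|\xi-\xi'|\ge\frac12\E|\xi|$.

The inequality of \citet{kingman1962} states that a random walk with steps of positive mean and finite variance satisfies $\E[-\inf_kS_k]\le\operatorname{Var}(Y)/(2\E Y)$.
Here the right-hand side is at most $2\E|\xi|$, and Markov's inequality gives the claim.

\emph{Ad (ii).} The variable $\xi/\sigma$ has the univariate Student law with $\nu$ degrees of freedom.
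By scaling, it suffices to show for $\sigma=1$ that $S_k\to\infty$ almost surely.
As $t\to\infty$, the probabilities $\Pb(Y>t)$ and $\Pb(Y<-t)$ are of order $t^{-\nu}$ and $t^{-2\nu}$, respectively.

If $\nu>\frac12$, then the negative part $Y^-$ is integrable and $\E Y\in(0,\infty]$, so the strong law of large numbers applies.
If $\nu\le\frac12$, choose $\nu<\beta<\beta'<2\nu$, and let $Y_j$ denote the steps. Since $\beta'<1$, the strong law gives
\[
\sum_{j\le k}Y_j^-\le\Big(\sum_{j\le k}(Y_j^-)^{\beta'}\Big)^{1/\beta'}=\mathcal O(k^{1/\beta'})\quad\text{almost surely}.
\]
Also $\Pb(\max_{j\le k}Y_j\le k^{1/\beta})\le\exp(-ck^{1-\nu/\beta})$ for some $c>0$, and this is summable.
By the Borel--Cantelli lemma, eventually $S_k\ge k^{1/\beta}-\mathcal O(k^{1/\beta'})$, which tends to infinity.
\end{proof}

For $d\ge3$ and Gaussian or Student noise, a plateau can replace the slope, and the choice of weights becomes irrelevant.

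\begin{lemma}[A plateau around the well]\label{lem:plateau}
Let $d\ge3$. Every accurate cost-weighted scheme with Gaussian or Student noise satisfies \eqref{eq:miss} with $P=\Pb(\|Z\|\ge r/(4\sigma))$.
\end{lemma}
\begin{proof}
Let $f(y):=\frac m2\min\{\|y\|^2,R^2\}\in\cF$, $\hat x_0:=ru$ and $\rho:=r/(4\sigma)$.
First run the scheme on the constant function $mR^2/2$. Its weights, batch sizes and number of iterations are then deterministic.

Condition on the event that all vectors $Z_{k,i}=\Sigma^{-1/2}W_{k,i}$ used in this run have norm less than $\rho$. This event has probability at least $(1-P)^n$.
The conditioned vectors are still independent and rotation invariant.
Hence $\zeta_k:=\Sigma^{-1/2}\hat x_k$ has independent, rotation invariant increments, and $\|\zeta_0\|=4\rho$.
Since $\|\cdot\|^{2-d}$ is superharmonic, $\|\zeta_k\|^{2-d}$ is a nonnegative supermartingale.
By the maximal inequality, $\|\zeta_k\|>2\rho$ for all $k$ with conditional probability at least $1-2^{2-d}\ge\frac12$.

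In that case \eqref{eq:whiten} shows that every sample and every iterate has norm greater than $\sigma\rho\ge R$.
The run on $f$ with the same noise is then identical, and its error exceeds $R\ge\epsilon$. Thus $\delta\ge\frac12(1-P)^n$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Ad (i).} We have $\underline q(t)=\det(2\pi\Sigma)^{-1/2}e^{-t^2/(2\sigma^2)}$.
Apply Lemma~\ref{lem:upper} with $b_1=b$ and $b_2=\dots=b_K=\epsilon$. Since $\epsilon\le b\le\sigma$,
\[
P_0\ge\frac{e^{-(r/\sigma+1)^2/2}}{D(b/8)},\qquad P_k\ge\frac{e^{-2}}{D(\epsilon/8)}\quad(k\ge1).
\]
Each term $e^{-N_kP_k}$ is therefore at most $\delta/(2K)$.

\emph{Ad (ii).} Let $t:=(r-2R)/\sigma-4$, which is nonnegative since $r-2R\ge r/2$.
By Lemma~\ref{lem:admissible}(i), $a=4\sigma$ is admissible.
Lemma~\ref{lem:ramp} gives \eqref{eq:miss} with $P\le\frac12e^{-t^2/2}$, and Lemma~\ref{lem:resolution}(ii) gives it with $P\le1/D(C_0\epsilon)$.
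Apply \eqref{eq:missConsequence} with the smaller of these two bounds, and use that the maximum of two numbers is at least half their sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
We take $c_0\le1/e$. Then $\epsilon/r\le c_0/\kappa$, so $\Lambda\ge1$ and
\begin{equation}\label{eq:small}
e^{-2d\Lambda}\le\kappa^{-(d-1)/2}(\epsilon/r)^d .
\end{equation}
Since $n_K$ is nonincreasing in $K$, for $K\ge2$ it suffices to bound $n_2$ from above and $n_\infty$ from below.

\emph{Step 1: Upper bounds.}
For $\beta\in\{1,2\}$ consider
\[
q(z)=q(0)\exp\Big(-\frac{d\Lambda}2\Big(\frac{\|z\|}{2r}\Big)^\beta\Big),
\]
which lies in $\cG$ for $\beta=2$ and in $\cL$ for $\beta=1$. Since $\Gamma(1+d/\beta)\le d^{d/\beta}$,
\[
\frac1{q(0)}=\omega_d(2r)^d\,\Gamma\Big(1+\frac d\beta\Big)\Big(\frac2{d\Lambda}\Big)^{d/\beta}\le\omega_d(4r)^d\Lambda^{-d/\beta}.
\]
Use Lemma~\ref{lem:upper} with $K=2$ and $b_1=\sqrt{r\epsilon}=re^{-\Lambda/2}\le s$. We have
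\[
V(b_1/8)=e^{d\Lambda/2}V(\epsilon/8),\qquad\underline q(2r)=e^{-d\Lambda/2}q(0),\qquad
\underline q(2b_1)=q(0)\exp\Big(-\frac{d\Lambda}2e^{-\beta\Lambda/2}\Big)\ge e^{-d}q(0).
\]
Hence
\[
\min\{P_0,P_1\}\ge e^{-d}q(0)V(\epsilon/8)\ge\kappa^{-(d-1)/2}\Big(\frac{\epsilon\Lambda^{1/\beta}}{32e\,r}\Big)^d=:P_*.
\]
Two batches of size $\lceil\log(4/\delta)/P_*\rceil$ give an accurate tuning. As $P_*\le1$, its budget is at most $C^d\Phi\Lambda^{-d/\beta}$.

For one iteration, take $q(z)\propto\exp(-d\|z\|^2/(2r)^2)$.
Then $\underline q(2r)=e^{-d}q(0)\ge e^{-d}/(\omega_d(2r)^d)$, and Lemma~\ref{lem:upper} gives $n_1(\cL)\le n_1(\cG)\le C^d\Phi$.

\emph{Step 2: Gaussian noise.}
Consider an accurate tuning with $q\in\cG$.
If $\sigma\le r/(16\sqrt{d\Lambda})$, then $(r-2R)/\sigma-4\ge2\sqrt{d\Lambda}$.
Lemma~\ref{lem:ramp} with $a=4\sigma$ then gives \eqref{eq:miss} with $P\le e^{-2d\Lambda}$.
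Otherwise
\[
\omega_d\|q\|_\infty\le\Big(\frac e{d\sigma^2}\Big)^{d/2}\le\Big(\frac{16\sqrt{e\Lambda}}r\Big)^d,
\]
and we use Lemma~\ref{lem:resolution}(ii). By \eqref{eq:small}, in both cases \eqref{eq:miss} holds with
\begin{equation}\label{eq:PG}
P\le\kappa^{-(d-1)/2}\big(16\sqrt e\,C_0\,\epsilon\sqrt\Lambda/r\big)^d .
\end{equation}

\emph{Step 3: Log-concave noise.}
Consider an accurate tuning with $q\in\cL$, so that $\|q\|_\infty=q(0)$.
We use a standard estimate for the symmetric convex set $Q:=\{q\ge e^{-d}q(0)\}$.
Let $\rho:=\min_{\|u\|=1}\sup_{z\in Q}\langle z,u\rangle>0$, and let $u$ attain the minimum.
The closure of $Q$ contains $\ball_\rho$, and $q$ integrates to one, so
\begin{equation}\label{eq:peak}
\omega_d\,q(0)\le(e/\rho)^d .
\end{equation}
For $t\ge1$ and $z\notin Q$, log-concavity gives $q(tz)\le q(z)^tq(0)^{1-t}\le e^{-d(t-1)}q(z)$. Therefore
\begin{equation}\label{eq:tail}
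\Pb(|\xi|>t\rho)\le\Pb(W\notin tQ)=t^d\int_{\R^d\setminus Q}q(tz)\,dz\le(te^{1-t})^d .
\end{equation}
Since $te^{1-t}\le1$, integration yields $\E|\xi|\le\rho\,(1+\int_1^\infty te^{1-t}dt)=3\rho$. Thus $a=12\rho$ is admissible.

If $\rho\le r/(36\Lambda)$, then $t:=(r-2R-a)/\rho\ge18\Lambda-12\ge4\Lambda+2$, and so $te^{1-t}\le2e^{-t/2}\le e^{-2\Lambda}$.
Lemma~\ref{lem:ramp} and \eqref{eq:tail} then give \eqref{eq:miss} with $P\le e^{-2d\Lambda}$.
Otherwise we insert \eqref{eq:peak} into Lemma~\ref{lem:resolution}(ii). In both cases \eqref{eq:miss} holds with
\begin{equation}\label{eq:PL}
P\le\kappa^{-(d-1)/2}\big(36e\,C_0\,\epsilon\Lambda/r\big)^d .
\end{equation}

\emph{Step 4: Conclusion.}
Choose $c_0$ so small that $36e\,C_0\,t\log(1/t)\le\frac12$ for $0<t\le c_0$.
The bounds on $P$ in \eqref{eq:PG}, \eqref{eq:PL} and Lemma~\ref{lem:resolution}(iii) are then at most $\frac12$.
Now \eqref{eq:missConsequence} gives the lower bounds for $n_\infty(\cG)$, $n_\infty(\cL)$ and $n_1(\cL)\le n_1(\cG)$.
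\end{proof}

In the next two proofs, $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $\epsilon$, $n$ or $\Sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Put $\gamma_0:=0$. We use the identities
\[
\gamma_k=1+\theta\gamma_{k-1},\qquad(1-\theta)\gamma_k=1-\theta^k,\qquad\theta\nu=d(1-\theta)=\frac{d\nu}{d+\nu}.
\]
For the upper bounds we take $\Sigma=\sigma^2I$. Whenever $b_k\ge\sigma$, the quantity $P_k$ in Lemma~\ref{lem:upper} satisfies
\begin{equation}\label{eq:Pk}
P_k\ge V(b_{k+1}/8)\,\sigma^{-d}p(2b_k/\sigma)\ge c\,(b_{k+1}/\sigma)^d(b_k/\sigma)^{-d/\theta},
\end{equation}
with $c$ independent of $k$.

\emph{Step 1: Upper bound for finite $K$.}
Let
\[
\tau:=(\epsilon/r)^{1/\gamma_K},\qquad\sigma:=\epsilon/\tau,\qquad b_k:=\sigma\tau^{1-\gamma_{K-k}} .
\]
The radii decrease from $b_0=r$ to $b_{K-1}=\sigma$ and $b_K=\epsilon$. For small $\epsilon$ we have $b_1=r\tau^{\theta^{K-1}}\le s$.
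For $k<K$ we have $b_k/\sigma=\tau^{-\theta\gamma_{K-k-1}}$, so \eqref{eq:Pk} gives $P_k\ge c\tau^d$.
Batches of size $\lceil C\tau^{-d}\rceil$ therefore suffice, and $n_K(\cS_\nu)\le C\epsilon^{-d/\gamma_K}$.

\emph{Step 2: Upper bound for $n_\infty$.}
Let $\epsilon$ be small, let $\sigma:=\epsilon^\theta$, and let $j\ge1$ be the largest integer with $2^{-j}s\ge\sigma$.
Take $b_0=r$, $b_k=2^{-k}s$ for $1\le k\le j$, and $b_{j+1}=\epsilon$.
By \eqref{eq:Pk}, we have $P_k\ge c(2^k\sigma)^\nu$ for $k<j$, and $P_j\ge c(\epsilon/\sigma)^d=c\sigma^\nu$. Choose
\[
N_k=\big\lceil C(k+1)(2^k\sigma)^{-\nu}\big\rceil\quad(k<j),\qquad N_j=\lceil C\sigma^{-\nu}\rceil .
\]
For large $C$, all batch sizes are at least two and $\sum_ke^{-N_kP_k}\le\delta/2$.
Since $\sum_k(k+1)2^{-k\nu}<\infty$, the budget is $\mathcal O(\sigma^{-\nu})=\mathcal O(\epsilon^{-d\nu/(d+\nu)})$.

\emph{Step 3: Lower bound for finite $K$.}
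Consider a scheme as in Lemma~\ref{lem:rounds}, for instance an accurate tuning, and now put $\tau:=n^{-1/d}\le1$.
The recursion in \eqref{eq:recursion} implies
\begin{equation}\label{eq:studentRecursion}
z_{k+1}\ge c\min\big\{z_k,\ \tau\max\{1,z_k\}^{1/\theta}\big\}.
\end{equation}
We show by induction on $k$ that every positive sequence with \eqref{eq:studentRecursion} satisfies $z_k\ge c_k\tau^{\gamma_k}z_0$, where $c_k>0$ depends only on $k$ and the constant in \eqref{eq:studentRecursion}.
The case $k=0$ is trivial, so let $k\ge1$.

If $z_0<\tau^{1-\gamma_k}$, we iterate $z_{i+1}\ge c\min\{z_i,\tau\}$ and obtain
\[
z_k\ge c_k\min\{z_0,\tau\}\ge c_k\tau^{\gamma_k}z_0 .
\]
If instead $z_0\ge\tau^{1-\gamma_k}=\tau^{-\theta\gamma_{k-1}}$, then
\[
\frac{z_1}{z_0}\ge c\min\big\{1,\tau z_0^{(1-\theta)/\theta}\big\}\ge c\,\tau^{1-(1-\theta)\gamma_{k-1}}=c\,\tau^{\theta^{k-1}} .
\]
The induction hypothesis for the sequence starting at $z_1$ gives $z_k\ge c_{k-1}\tau^{\gamma_{k-1}}z_1$.
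The claim follows because $\gamma_{k-1}+\theta^{k-1}=\gamma_k$.

Combining the claim with $z_K/z_0\le C\epsilon$ gives $n\ge c\,\epsilon^{-d/\gamma_K}$.

\emph{Step 4: Lower bound for $n_\infty$.}
By Lemmas~\ref{lem:ramp} and~\ref{lem:admissible}(ii), an accurate tuning satisfies \eqref{eq:miss} with
\[
P\le\Pb\big(\xi/\sigma\ge r/(2\sigma)-a_\nu\big)\le C\sigma^\nu .
\]
The last inequality is the Student tail bound if $\sigma\le r/(4a_\nu)$, and it is trivial otherwise.
Hence $n\ge c\sigma^{-\nu}$ by \eqref{eq:missConsequence}. In the same way, Lemma~\ref{lem:resolution}(ii) gives $n\ge c(\sigma/\epsilon)^d$. Therefore
\[
n=n^\theta n^{1-\theta}\ge c\,\sigma^{-\theta\nu}(\sigma/\epsilon)^{d(1-\theta)}=c\,\epsilon^{-d\nu/(d+\nu)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schemes}]
\emph{Ad (i).} For Student noise, Step~3 of the preceding proof already covers all sampling schemes.
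For Gaussian noise, with $\tau:=n^{-1/d}$, the recursion in \eqref{eq:recursion} implies
\[
z_{k+1}\ge c\min\big\{z_k,\ \tau e^{z_k^2/(2d)}\big\}.
\]
If $K=1$, then $e^{z^2/(2d)}\ge cz$ gives $z_1\ge c\tau z_0$, and so $n\ge c\,\epsilon^{-d}$.

For general $K$, put $\bar z:=2\sqrt{\log n}+4d$.
For $z\ge\bar z$ we have $e^{z^2/(4d)}\ge1/\tau$ and $e^{z^2/(4d)}\ge z$. Thus $z_{k+1}\ge cz_k$ whenever $z_k\ge\bar z$.
If $z_k\ge\bar z$ for all $k<K$, then $z_K\ge cz_0$.
Otherwise let $k$ be the first index with $z_k<\bar z$. Then $z_k\ge cz_0$, and
\[
z_K\ge c\min\{z_k,\tau\}\ge c\,z_k\tau/\bar z .
\]
In both cases $\tau/\bar z\le Cz_K/z_0\le C\epsilon$, that is, $n\ge c(\epsilon\bar z)^{-d}$.
For small $\epsilon$, either $n\ge\epsilon^{-d}$ or $\bar z\le C\sqrt{\log(1/\epsilon)}$.
Hence $n\ge c(\epsilon\sqrt{\log(1/\epsilon)})^{-d}$.
Comparing with the upper bounds in Theorems~\ref{thm:light} and~\ref{thm:heavy} proves (i).

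\emph{Ad (ii).} Lemma~\ref{lem:resolution}(ii) holds for all sampling schemes, so we only have to replace Lemma~\ref{lem:ramp} by Lemma~\ref{lem:plateau}.
For Gaussian noise with $\sigma\le r/(16\sqrt{d\Lambda})$, the identity $\E e^{\|Z\|^2/4}=2^{d/2}$ gives
\[
\Pb\big(\|Z\|\ge r/(4\sigma)\big)\le2^{d/2}e^{-4d\Lambda}\le e^{-2d\Lambda}.
\]
This is the bound used in Step~2 of the proof of Theorem~\ref{thm:light}.
For Student noise the same probability is at most $C\sigma^\nu$, which is the bound used in Step~4 of the proof of Theorem~\ref{thm:heavy}.
\end{proof}

\subsection{Details for Section~\ref{sec:control}}
\begin{proof}[Proof of Corollary~\ref{cor:lqr}]
Let $\lambda:=\lambda_{\min}(H)$ with unit eigenvector $v$, and let $A:=(H/\lambda)^{1/2}$. Then $A\succeq I$ and $Av=v$.
Let $F^\pm$ be the function $F_1$ of Lemma~\ref{lem:nested} for $h_0=2\epsilon/\mu\le C_0\epsilon$ and $v_0=\pm2\epsilon v$. Define
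\[
J_\pm(x):=J_*+2\lambda F^\pm\big(A(x-x_*)\big).
\]
These functions satisfy $H\preceq\nabla^2J_\pm\preceq3H$ and have the minimisers $x_*\pm2\epsilon v$.
They equal $J$ outside $E:=x_*+A^{-1}\ball_{h_0}\subset\ball_{C_0\epsilon}(x_*)$.
Each sample lies in $E$ with conditional probability at most
\[
\frac{\omega_dh_0^d}{\det A\,\det(2\pi\Sigma)^{1/2}}\le\Big(\frac{e\,C_0^2\epsilon^2}d\Big)^{d/2}\det\Big(\frac{\Sigma H}\lambda\Big)^{-1/2}.
\]
The claim follows from Lemma~\ref{lem:resolution}(i), whose proof needs no restriction on $\epsilon$, and the first inequality in \eqref{eq:missConsequence}.
\end{proof}

\end{document}
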